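# Learning Halfspaces over Sparse Vectors from Subquadratically Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial-time agnostic learning of halfspaces over 3-sparse vectors in $\{-1,0,1\}^n$. Daniely, Linial and Shalev-Shwartz [DLS13] gave an efficient learner that uses $\widetilde O(n^2/\varepsilon^2)$ examples. They showed that the exponent cannot go below $3/2$ if refuting random 3CNF formulas is hard, and conjectured that $3/2$ is attainable. We prove that $n^{23/14+\gamma}\,\mathrm{poly}(1/\varepsilon)$ examples suffice for every $\gamma>0$, with no restriction on the weights or the distribution. For every odd sparsity $r$, the exponent drops from $r/2+1/2$ to $r/2+1/7+\gamma$. Under a smoothness condition on pairs of coordinates, we attain the conjectured exponent $3/2$ up to $\gamma$. The main obstacle is that arbitrary weights can cancel at polynomially many different scales. We count these scales by hiding a few coordinates in a Poisson cloud of random ones. The conjecture for general distributions remains open.

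## 1 Introduction

Extra data can make an intractable learning problem tractable. A standard example, due to [DLS13], is the class $\mathcal H_{n,r}$ of functions $x\mapsto\mathrm{sign}(\langle w,x\rangle+w_0)$ on vectors $x\in\{-1,0,1\}^n$ with at most $r$ nonzero entries. This class is agnostically learnable from $O(n/\varepsilon^2)$ examples. For $r=3$, however, efficient learners need about $n^{3/2}$ examples unless random 3CNF formulas can be refuted with fewer clauses than is known to be possible. The efficient learner of [DLS13] uses $\widetilde O(n^2/\varepsilon^2)$ examples, and that paper conjectures that $\widetilde O(n^{3/2}/\varepsilon^2)$ suffice. We study the following question:

> *How far below $n^2$ can an efficient learner go, when it must compete with every halfspace?*

**Tensors and Refutation.** A 3-sparse vector is a triple $(i,j,k)$, and a halfspace is a tensor $\mathrm{sign}(a_i+b_j+c_k)$. The exponent $3/2$ is the threshold at which spectral algorithms can certify that random labels correlate with no bounded rank-one tensor [BM16, AGK21].

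**Unbounded Weights.** For integer weights of magnitude $W$, Fourier expansion writes a halfspace as a combination of rank-one tensors of total weight $O(\log W)$. Each dyadic scale of $a_i+b_j+c_k$ costs one unit. General halfspaces can require $\log W$ to be linear in $n$, and then this expansion gives nothing.

### 1.1 Main Results

| Class | Distribution | Examples, for constant $\varepsilon$ | Reference |
|---|---|---|---|
| $\mathcal H_{n,3}$ | arbitrary | $\widetilde O(n^2)$ | [DLS13] |
| $\mathcal H_{n,3}$ | arbitrary | at least $n^{3/2-\gamma}$, conditionally | [DLS13] |
| $\mathcal H_{n,3}$ | arbitrary | $O(n^{23/14+\gamma})$ | Theorem 4.1 |
| $\mathcal H_{n,r}$, $r$ odd | arbitrary | $O(n^{r/2+1/7+\gamma})$ | Theorem 4.1 |
| $\mathcal H_{n,3}$ | $\kappa_0$-smooth | $O(\kappa_0^2\,n^{3/2+\gamma})$ | Theorem 4.2 |

*Table 1: Polynomial-time improper agnostic learning with arbitrary real weights. Here $\gamma>0$ is any constant.*

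**Arbitrary Distributions.** Theorem 4.1 shrinks the gap between the upper and lower exponents from $1/2$ to $1/7+\gamma$.

**Smooth Distributions.** Theorem 4.2 reaches the conjectured exponent. Its assumption holds whenever the pairs $(i,j)$ and $(i,k)$ each have bounded density with respect to the uniform distribution. The triple itself can be far from uniform. For example, it can be supported on the solutions of $i+j+k=0$ in a group. The labels are arbitrary.

In both theorems the dependence on $1/\varepsilon$ is a polynomial whose degree depends on $\gamma$.

### 1.2 Technical Overview

We construct a convex certificate that no halfspace correlates with random labels. Think of $T=nD$ examples, with each index appearing $D$ times.

**From Halfspaces to Comparisons.** Group the examples into buckets by their first index. Inside a bucket, a halfspace compares each example $e$ with a pivot example $p$. The comparison $Z(e,p)$ does not involve $a_i$. Its four remaining weights can be moved two to each side, which turns it into a greater-than matrix. It then suffices to bound a second moment involving $Z(e,p)Z(f,p)$. This is a bilinear form in a matrix with $nD^3$ entries and $n^3$ rows, so this step alone needs $T\gg n^{5/3}$.

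**Heavy Pairs.** Call two examples in a bucket a *heavy* pair if a second index of one and a third index of the other co-occur $\kappa$ times more often than average. Triples whose three pairs are heavy fit in a matrix with only $n^3/\kappa$ rows and columns. They can be certified when $D^3\gg n^2/\kappa$.

**Light Pairs and Poisson Clouds.** On the remaining pairs, we show that only about $\kappa$ scales matter, apart from a short list of scales for each index. We embed each side of a comparison in a Poisson cloud of about $\kappa$ random indices. A doubling argument says that one of the two clouds nearly determines the scale of their difference. A second-moment calculation says that it cannot, unless that scale is already listed. We then remove the effect of the per-index lists and obtain a representation of total weight about $\kappa$. This can be certified when $D\gg\kappa^2\sqrt n$.

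**Combining the Cases.** Heavy and light pairs may be interleaved arbitrarily. An identity among the three comparisons of a triple lets us use the light representation as soon as *any one* of its pairs is light. The two requirements balance at $\kappa=n^{1/14}$ and $D=n^{9/14}$.

### 1.3 Related works

**Sparse Halfspaces.** The upper bound of [DLS13] uses the matrix prediction algorithm of [HKS12]. Splitting the coordinates into two groups in that approach gives the exponent $\lceil r/2\rceil$, so odd $r$ is the interesting case. Kothari and Livni [KL18] turn any refutation algorithm into an agnostic learner, with a polynomial loss in sample size. We avoid that loss by making the certificate convex.

**Semirandom Refutation.** Applying Cauchy–Schwarz over one index is the standard treatment of odd-order tensors [AOW15, BM16]. It was extended to arbitrary hypergraphs in [AGK21, GKM22], and we use the degree reweighting of [HKM23]. Our count of scales is analogous to the Kikuchi-matrix lower bound for locally decodable codes in [AGKM23], with scales in place of message bits.

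**Other Techniques.** The Poisson second-moment calculation extends the one that Haghtalab, Han, Shetty and Yang [HHSY22] use to hide a single smooth sample. Rearranging comparisons of sums is Fredman's trick [Fre76]. The three-term sign identity is the one behind Cotlar's identity for the Hilbert transform. Charging scales to doublings of balls is standard in metric embeddings [FRT04]. Our graph decomposition follows the threshold-rank argument of [ABS10].

## 2 Preliminaries

A *sum threshold* on $I\times J\times K$ is a function that equals $+1$ when $a_i+b_j+c_k>0$ and $-1$ otherwise.

Fix an odd $r\ge3$. Write an $r$-sparse vector as a list of $r$ symbols, each a signed coordinate or a blank. Group the symbols into parts of lengths $1$, $(r-1)/2$ and $(r-1)/2$. Every halfspace becomes a sum threshold. After renaming $2n+1$ as $n$, we have
$$|I|=n,\qquad |J|=|K|=N:=n^{(r-1)/2}.$$
We write an unlabeled example as $e=(i_e,j_e,k_e)$. For a distribution over labeled examples, $\mathsf{OPT}$ is the least error of a sum threshold.

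**Conventions.** Fix a small constant $\gamma>0$. Until Section 4.4, $n$ is sufficiently large and $\varepsilon=n^{-\zeta}$ for a constant $\zeta>0$. We write $x\lesssim y$ if $x\le\varepsilon^{-C}y$, where $C$ depends only on $\gamma$ and $r$. In particular, $\log n\lesssim1$. We choose $\zeta$ last, small enough that every factor hidden by $\lesssim$ is at most $\varepsilon^3n^\gamma$.

### 2.1 Atomic Norms

A function on a finite product set has *atomic norm* at most $A$ if it is $A$ times an average of products $\prod_\alpha u_\alpha(x_\alpha)$, where the $u_\alpha$ are complex and $|u_\alpha|\le1$. This norm is subadditive and submultiplicative.

**Lemma 2.1.**

(a) Let $\varphi$ be a fixed continuous, piecewise linear, compactly supported function. For any real functions $\omega_\alpha$, the function $\varphi(\sum_\alpha\omega_\alpha(x_\alpha))$ has atomic norm $O_\varphi(1)$.

(b) If $x,y$ each take at most $S\ge2$ values, then $\mathbf 1\{\omega(x)>\omega'(y)\}$ has atomic norm $O(\log S)$. The same holds with $\ge$.

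*Proof.* Part (a) is Fourier inversion, since $\widehat\varphi$ is integrable. For (b), replace the values by their ranks in $[2S]$. The function becomes the indicator that a difference lies in an interval of $\mathbb Z_{4S}$. The Fourier coefficients of an interval have $\ell_1$ norm $O(\log S)$. ∎

### 2.2 Semidefinite Certificates

For a real matrix $M$, let $\|M\|_{\rm sdp}$ be the maximum of $\sum M_{uv}\langle x_u,y_v\rangle$ over vectors of norm at most one. A real matrix $F$ of atomic norm $A$ satisfies $|\langle M,F\rangle|\le A\|M\|_{\rm sdp}$. The next lemma is proved in Appendix A.

**Lemma 2.2.** Let $M=\sum_BM_B$ be a sum of independent, mean-zero $S\times S$ matrices. Suppose each $M_B$ has at most one nonzero entry in each row and column, and its entries have deterministic absolute values. With $w=\sum_B\|M_B\|_F^2$,
$$\mathbb E\|M\|_{\rm sdp}\le4\sqrt{2Sw\log(2S)}.$$

## 3 Counting Scales

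We begin with the statement about real numbers on which the analysis rests.

Let $q\in\{2,3\}$, and let $V_1,\dots,V_{2q}$ be disjoint sets of size $s\ge2$. Call $\{1,\dots,q\}$ and $\{q+1,\dots,2q\}$ the left and right halves. For $\kappa\ge1$, a measure $\nu$ on $\prod_\alpha V_\alpha$ of mass at most one is *$\kappa$-spread* if
$$\nu(x_A=y)\le\kappa^{|A|-1}s^{-|A|}$$
for every nonempty $A$ contained in one half and every $y$. The two halves may depend on each other arbitrarily.

Give each element $v$ a real weight $\omega(v)$, and put $d(x)=\sum_\alpha\omega(x_\alpha)$. When $d(x)\ne0$, the *scale* of $x$ is $\lfloor\log_2|d(x)|\rfloor$.

**Lemma 3.1 (Few Scales).** Let $\nu$ be $\kappa$-spread and $\eta\in(0,1)$. For some $M=O(\eta^{-4}\log^2s)$, there are sets of integers $\mathcal G$ and $\mathcal L(v)$, with $|\mathcal G|\le\kappa M$ and $|\mathcal L(v)|\le M$, such that
$$\nu\Big\{x:\ d(x)\ne0,\ \mathrm{scale}(x)\notin\mathcal G\cup\bigcup_\alpha\mathcal L(x_\alpha)\Big\}\le\eta.$$

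*Proof.* Put $l$ in $\mathcal G$ if $\nu(\mathrm{scale}=l)>1/(\kappa M)$. For $v\in V_\alpha$, put $l$ in $\mathcal L(v)$ if $\nu(x_\alpha=v,\ \mathrm{scale}=l)>1/(sM)$. These sets have the required sizes. Let $\nu_l$ be the restriction of $\nu$ to the tuples of scale $l$ in the displayed event.

**The cloud.** Set $\lambda=\kappa\sqrt M$. Let $\Pi$ be a multiset in which the elements have independent $\mathrm{Poi}(\lambda/s)$ multiplicities $\Pi_v$, and let $\mathcal Q$ be its law. A nonnegative integer variable of mean $\mu$ has entropy at most $\mu\log_2(e(1+1/\mu))$. Hence $\Pi$ has entropy $O(\lambda\log s)$.

For a multiset $\pi$, define
$$\mathrm{pos}(\pi)=\sum_{v\text{ left}}\pi_v\omega(v)-\sum_{v\text{ right}}\pi_v\omega(v).$$
If $x_L,x_R$ are the halves of $x$, then $\mathrm{pos}(\pi+x_L)-\mathrm{pos}(\pi+x_R)=d(x)$.

**Doubling scales.** Let $\beta(\pi,l)=\Pr[\,|\mathrm{pos}(\Pi)-\mathrm{pos}(\pi)|<2^l\,]$ and
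$$\mathcal D(\pi)=\{l:\ \beta(\pi,l+2)\ge2\beta(\pi,l-1)\}.$$
The function $\beta(\pi,\cdot)$ is nondecreasing and takes values in $[\mathcal Q(\pi),1]$. So each residue class modulo 3 contributes at most $\log_2(1/\mathcal Q(\pi))$ elements to $\mathcal D(\pi)$, and
$$\mathbb E|\mathcal D(\Pi)|=O(\lambda\log s).\tag{1}$$

Suppose the positions of $\pi$ and $\pi'$ are at a distance in $[2^l,2^{l+1})$. The open balls of radius $2^{l-1}$ around them are disjoint, and each ball of radius $2^{l+2}$ contains both. Taking the small ball of smaller probability shows that $l\in\mathcal D(\pi)\cup\mathcal D(\pi')$. Therefore the mass we must bound is at most
$$\sum_{l,x}\nu_l(x)\Big(\Pr[l\in\mathcal D(\Pi+x_L)]+\Pr[l\in\mathcal D(\Pi+x_R)]\Big).$$
By symmetry we treat only the first term.

**Second moment.** The law of $\Pi+x_L$ has density $\prod_{\alpha\le q}(s\pi_{x_\alpha}/\lambda)$ with respect to $\mathcal Q$. So the first term equals $\mathbb E\sum_{l\in\mathcal D(\Pi)}f_l(\Pi)$, where
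$$f_l(\pi)=\sum_x\nu_l(x)\prod_{\alpha\le q}\frac{s\pi_{x_\alpha}}\lambda.$$
Independence of the multiplicities gives
$$\mathbb Ef_l^2=\sum_{x,x'}\nu_l(x)\nu_l(x')\prod_{\alpha\le q}\Big(1+\frac s\lambda\mathbf 1\{x_\alpha=x'_\alpha\}\Big)=\sum_{A\subseteq[q]}\Big(\frac s\lambda\Big)^{|A|}\sum_y\nu_l(x_A=y)^2.$$
After summing over $l$, the set $A$ contributes at most $(s/\lambda)^{|A|}\max_{l,y}\nu_l(x_A=y)$. This is at most

- $1/(\kappa M)$ if $A=\emptyset$, by the definition of $\mathcal G$;
- $1/(\lambda M)$ if $|A|=1$, by the definition of $\mathcal L$;
- $\kappa^{|A|-1}/\lambda^{|A|}$ if $|A|\ge2$, since $\nu$ is spread.

Each of these is at most $1/(\lambda\sqrt M)$. By Cauchy–Schwarz and (1), the first term is at most
$$\Big(\mathbb E|\mathcal D(\Pi)|\cdot\sum_l\mathbb Ef_l^2\Big)^{1/2}=O\big(M^{-1/4}\sqrt{\log s}\big).$$
This is at most $\eta/2$ for the stated $M$. ∎

## 4 Efficient Learning of Sparse Halfspaces

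We say that a learner *succeeds* if, with probability at least $1-\delta$, it outputs a hypothesis of error at most $\mathsf{OPT}+\varepsilon$. It is *efficient* if training and evaluation take time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.

**Theorem 4.1 (Arbitrary Distributions).** For every odd $r\ge3$ and $\gamma>0$, there is an efficient learner for $\mathcal H_{n,r}$ that succeeds on every distribution using
$$O\big(n^{r/2+1/7+\gamma}\,\varepsilon^{-C}\log(2/\delta)\big)$$
examples, where $C=C(r,\gamma)$.

For $r=3$, call a distribution *$\kappa_0$-smooth* if two independent examples $e,p$ satisfy
$$\Pr[i_e=i_p,\ j_e=j,\ k_p=k]\le\kappa_0/n^3\qquad\text{for all }j,k.$$
If $(i,j)$ and $(i,k)$ each have density at most $1/\sigma$ with respect to the uniform distribution, this holds with $\kappa_0=\sigma^{-2}$.

**Theorem 4.2 (Smooth Distributions).** For every $\gamma>0$, there is an efficient learner for $\mathcal H_{n,3}$ that, given $\kappa_0\ge1$, succeeds on every $\kappa_0$-smooth distribution using
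$$O\big(\kappa_0^2\,n^{3/2+\gamma}\,\varepsilon^{-C}\log(2/\delta)\big)$$
examples, where $C=C(\gamma)$.

Both theorems use the same algorithm, with a parameter $\kappa\in[n^\gamma,n]$. Set
$$U=\lceil\varepsilon^{-3}\rceil,\quad n_1=3Un,\quad N_1=3UN,\quad D_0=\kappa^2n^{1/2+2\gamma},\quad T=\lceil D_0N_1/\varepsilon\rceil.$$
Sections 4.1–4.3 concern an arbitrary sequence of $T$ unlabeled examples.

### 4.1 Decomposing the Sample

*Splitting* an index means replacing it by several copies and distributing its examples among them. A sum threshold remains a sum threshold after splitting.

Call an example *crowded* if some two of its indices occur together in more than $U$ examples. Set the crowded examples aside. Each remaining example shares two indices with fewer than $3U$ others. We can therefore color them greedily with $3U$ colors so that two examples of one color share at most one index. Split every index by color.

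Now there are $n_1,N_1,N_1$ indices of the three kinds, and **any two remaining examples share at most one index**. We view these examples as the edges $\{j_e,k_e\}$ of a simple bipartite graph.

Let $t=\lceil8r^2/\gamma^2\rceil$. An *$(s,D)$-block* is a simple bipartite graph with $s$ vertices, maximum degree at most $D$, and at least $sD/8$ edges, whose adjacency matrix satisfies $\mathrm{tr}((A/D)^{2t})\le n^\gamma$. The following lemma is proved in Appendix B.

**Lemma 4.3 (Blocks).**

(a) In polynomial time, all but $\varepsilon T$ of the edges can be partitioned into sets that, after splitting vertices, are blocks. Each block has $s\le n^r$ and $D\ge\kappa^2n^{1/2+\gamma}$.

(b) Give each vertex $v$ of a block a list $\mathcal L(v)$ of size at most $M$, and let $\eta\in(0,1)$. There is a set $\mathcal G$ of size at most $n^\gamma M(M/\eta)^{2t}$ such that all but $\eta sD/2$ edges $\{u,v\}$ satisfy $\mathcal L(u)\cap\mathcal L(v)\subseteq\mathcal G$.

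Fix a block, and put $m=sD$ and $\Delta=\lceil m/n_1\rceil$. The block has between $m/8$ and $m/2$ examples. Since it is simple, $s\ge D/4$. Consequently
$$\Delta\ge D^2/(4n_1)\ge1/\varepsilon,\qquad m\le n_1\Delta\le2m.\tag{2}$$
Partition its examples into at most $2n_1$ *buckets* of size at most $\Delta$, each with a common first index. From now on, a *pair* or *triple* consists of distinct examples in one bucket.

Call $(j,k)$ *popular* if more than $\kappa D\Delta/s$ ordered pairs $(e,p)$ have $(j_e,k_p)=(j,k)$. There are at most $m\Delta$ ordered pairs, so at most $s^2/\kappa$ values are popular. Write $e\to p$ if $(j_e,k_p)$ is popular. A pair is *heavy* if $e\to p$ or $p\to e$, and *light* otherwise. None of these definitions involves labels or weights.

### 4.2 Comparisons on Light Pairs

Fix a sum threshold $h$. Examples in a bucket have distinct second indices. We can therefore perturb the weights, without changing $h$, so that the values $b_{j_e}+c_{k_e}$ are distinct in each bucket. Define
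$$Z(e,p)=\mathrm{sign}(b_{j_e}+c_{k_e}-b_{j_p}-c_{k_p}),\qquad Z(p,p)=0.$$
A *simple kernel* is a finite sum $\sum_l\theta_l(p)v_l(j_e)w_l(k_e)$ of complex functions with
$$\sum_l|\theta_l(p)|^2\le1\ \text{ for all }p,\qquad\sum_l|v_l(j)w_l(k)|^2\le1\ \text{ for all }j,k.$$

**Lemma 4.4 (Light Comparisons).** There is a $\tau\lesssim\kappa$, independent of $h$, and a real function $F$ equal to $\tau$ times an average of simple kernels, such that
$$\sum_{(e,p)\text{ light}}|Z(e,p)-F(e,p)|=O(\varepsilon^3m\Delta).$$

*Proof.* Let $V_1,\dots,V_4$ be copies of the block's vertex set. Identify $(e,p)$ with $x=(j_e,k_p,k_e,j_p)$, and let
$$d(x)=b_{x_1}-c_{x_2}+c_{x_3}-b_{x_4},$$
so that $Z=\mathrm{sign}\,d$. Let $\nu$ give mass $1/(m\Delta)$ to each ordered light pair. Each one-coordinate marginal is at most $D\Delta/(m\Delta)=1/s$. By lightness, the marginals on $(x_1,x_2)$ and $(x_3,x_4)$ are at most $\kappa/s^2$. So $\nu$ is $\kappa$-spread.

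**Step 1: Short lists and levels.** Apply Lemma 3.1 with error $\varepsilon^3$. This gives a global set and *short lists* $\mathcal L_0(v)$ of size at most $M_0\lesssim1$. Put $\eta=\varepsilon^3/M_0$.

To avoid boundary effects, we merge consecutive scales. Let $H=\lceil2/\eta\rceil$ and $y_l=2^{Hl+H_0}$. A number $z$ has *level* $l$ if $y_l\le|z|<y_{l+1}$. It is *interior* if moreover $2y_l\le|z|<y_{l+1}/2$. We apply these terms to $x$ through $d(x)$. For some $H_0\in\{0,\dots,H-1\}$, the non-interior tuples have mass at most $\eta$. From now on, every listed scale is replaced by its level.

**Step 2: Long lists.** For each position $\alpha$, glue two tuples at that position:
$$\nu^{(\alpha)}(x,x')=s\,\nu(x)\nu(x')\mathbf 1\{x_\alpha=x'_\alpha\}.$$
The difference $d(x)-d(x')$ is a sum of weights of the other six coordinates. We claim that the induced measure on those coordinates is $\kappa$-spread.

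For $\alpha=1$, take the halves $(x_2',x_3,x_4)$ and $(x_2,x_3',x_4')$. For fixed $x$, summing over all $x'$ gives at most $\nu(x)$. Summing over the $x'$ with a prescribed $x_2'$ gives at most $(\kappa/s)\nu(x)$. Together with the marginal bounds for $(x_3,x_4)$, this proves the claim for the first half. The other half and the other positions are symmetric.

Apply Lemma 3.1 to these four measures with error $\eta^2/M_0$. Let the *long list* $\mathcal L(v)$ be the union of all lists given so far to any copy of $v$. Then $|\mathcal L(v)|\le M_1\lesssim1$.

Apply Lemma 4.3(b) to the long lists with error $\eta$. Let $\mathcal G$ be the union of all global sets obtained so far. Then $|\mathcal G|\lesssim\kappa$.

Call a level *shared* for $x$ if it lies in $\mathcal G$ or in the long lists of at least two coordinates of $x$.

**Step 3: Default digits.** If $x$ has level at most $l$, define its *digit at $l$* to be $\mathrm{sign}\,d(x)$ when its level is $l$, and $0$ when its level is smaller.

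Fix $v\in V_\alpha$ and $l\in\mathcal L_0(v)$. Consider the interior tuples with $x_\alpha=v$, level at most $l$, and $l$ unshared. Let $\mathrm{def}(v,l)$ be the digit of largest mass among them. Let $\mu(v,l)$ be the total mass of the other two digits.

If two such tuples have different digits, interiority implies that $d(x)-d(x')$ has level exactly $l$. This level is in neither $\mathcal G$ nor the lists of the other six coordinates. So $(x,x')$ lies in the exceptional event for $\nu^{(\alpha)}$. Such pairs have $\nu^{(\alpha)}$-mass at least $s\,\mu(v,l)^2/4$, and different $(v,l)$ give disjoint sets of pairs. Hence, for each position,
$$\sum_{v,l}\mu(v,l)\le\Big(sM_0\sum_{v,l}\mu(v,l)^2\Big)^{1/2}\le\Big(sM_0\cdot\frac{4\eta^2}{sM_0}\Big)^{1/2}=2\eta.$$

Call $x$ *regular* if the following hold:

1. It is interior.
2. For every $\alpha$ and every unshared $l\in\mathcal L_0(x_\alpha)$ at or above its level, its digit at $l$ is $\mathrm{def}(x_\alpha,l)$.
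3. Both $\mathcal L(x_1)\cap\mathcal L(x_3)$ and $\mathcal L(x_2)\cap\mathcal L(x_4)$ lie in $\mathcal G$.

The irregular tuples have mass at most $\eta+8\eta+\eta$.

**Step 4: The formula.** Let $\mathcal S(v)=\{l\in\mathcal L_0(v):\mathrm{def}(v,l)\ne0\}$ and $\mathcal S(x)=\bigcup_\alpha\mathcal S(x_\alpha)$.

For $l\in\mathbb Z\cup\{\infty\}$, define a guess $\rho_l(x)$ as follows. Take the largest $l'<l$ in $\mathcal S(x)$ and the first $\alpha$ with $l'\in\mathcal S(x_\alpha)$, and set $\rho_l(x)=\mathrm{def}(x_\alpha,l')$. If there is no such $l'$, set $\rho_l(x)=0$. Note that $\rho_l(x)=\rho_{l+1}(x)$ unless $l\in\mathcal S(x)$.

Let $\chi$ be the even piecewise linear function that is $1$ on $[0,1]$, linear on $[1,2]$, and $0$ beyond. Put $\chi_l=\chi(d(x)/y_l)$. Let $\xi_l(x)=1$ for $l\in\mathcal G$, and otherwise let
$$\xi_l(x)=\sum_{\alpha\in\{1,3\}}\ \sum_{\alpha'\in\{2,4\}}\mathbf 1\{l\in\mathcal L(x_\alpha)\}\,\mathbf 1\{l\in\mathcal L(x_{\alpha'})\}.$$
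Define
$$\Phi_l=\chi_l(\rho_l-\rho_{l+1})+(\chi_{l+1}-\chi_l)(\mathrm{sign}\,d-\rho_{l+1}),\qquad F=\rho_\infty+\sum_l\xi_l\Phi_l.$$

Suppose $x$ is regular and has level $L$. Then $\chi_l=\mathbf 1\{l>L\}$, and $\xi_l$ is the indicator that $l$ is shared. Every $l>L$ in $\mathcal S(x)$ is shared, since otherwise condition 2 would equate a zero digit with a nonzero default. The sum over $l>L$ therefore telescopes, and
$$F=\rho_{L+1}+\xi_L(\mathrm{sign}\,d-\rho_{L+1})\in[-1,1].$$
If $L$ is shared, this equals $\mathrm{sign}\,d$. If $L$ is unshared and lies in a short list of $x$, condition 2 gives $\rho_{L+1}=\mathrm{sign}\,d$. By Step 1, the remaining regular tuples have mass at most $\varepsilon^3$.

For arbitrary $x$, we have $|\mathcal S(x)|\le4M_0$, and the nonnegative numbers $\chi_{l+1}-\chi_l$ sum to at most one. So $|F|=O(M_0)$, and
$$\sum_x\nu(x)|Z-F|\le2\varepsilon^3+O(M_0\eta)=O(\varepsilon^3).$$

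**Step 5: The total weight.** For fixed $l$, the guess $\rho_l$ is determined by comparing four numbers, one per coordinate. It is a sum of four terms, each a one-coordinate sign times three comparisons. By Lemma 2.1(b), its atomic norm is $O(\log^3s)$.

By Lemma 2.1(a), $\chi_l$ has atomic norm $O(1)$. The function $(\chi_{l+1}-\chi_l)\,\mathrm{sign}\,d$ is a sum of $H$ dilates of $(\chi(z/2)-\chi(z))\,\mathrm{sign}\,z$, so its atomic norm is $O(H)$. Thus every $\Phi_l$ has atomic norm at most some $A\lesssim1$.

A product of four functions bounded by one is a simple kernel. So $\rho_\infty$ and the terms with $l\in\mathcal G$ have total weight $\lesssim\kappa$.

It remains to treat the four sums indexed by $(\alpha,\alpha')$. In each, expand every $\Phi_l/A$ as an average of products, independently for different $l$. Absorb $\mathbf 1\{l\in\mathcal L(x_{\alpha'})\}$ into $\theta_l(p)$, and absorb $\mathbf 1\{l\in\mathcal L(x_\alpha)\}$ into $v_l$ or $w_l$. Both sums of squares are then at most $M_1$. So each of the four sums has weight at most $AM_1\lesssim1$. ∎

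### 4.3 A Convex Certificate

Let $\mathcal K$ be the convex set of $(g,G)\in\mathbb R^T\times\mathbb R^{T\times T}$ with $G\succeq gg^\top$ and $G_{ee}\le1$ for all $e$.

**Lemma 4.5 (Certificate).** From the unlabeled examples one can construct an efficiently computable convex function $\Psi$ on $\mathcal K$ with the following properties.

(a) $\sum_eg_eh(e)\le\Psi(g,G)$ for every sum threshold $h$ and every $(g,G)\in\mathcal K$.

(b) Suppose that $\kappa\ge n^{1/14}$ or that there are no heavy pairs. Then $\mathbb E\,\Psi(g,gg^\top)=O(\varepsilon T)$ for uniform $g\in\{\pm1\}^T$.

*Proof.* We bound each part of the sample separately and let $\Psi$ be the sum of the bounds. All expectations refer to the uniform $g$ in (b). The examples left over in Lemma 4.3(a) contribute the constant $\varepsilon T$.

**Crowded examples.** Assign each crowded example to one pair of positions that makes it crowded. Consider those assigned to $(i,j)$, the other two cases being the same. They use at most $T/U$ values of $(i,j)$. On them, $h$ compares $a_i+b_j$ with $-c_k$.

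Let $C_1(g)$ be the matrix that accumulates $g_e$ at row $(i_e,j_e)$ and column $k_e$. By Lemma 2.1(b), these examples contribute at most $O(\log T)\|C_1(g)\|_{\rm sdp}$. Lemma 2.2, with one summand per example, bounds the expectation by
$$O\big(\log^{3/2}T\cdot\sqrt{(T/U+N)T}\big)=O(\varepsilon T).$$

**From a block to a second moment.** Choose vectors $\mathbf g_e$ with Gram matrix $G$ and a unit vector $\mathbf g_0$ with $\langle\mathbf g_0,\mathbf g_e\rangle=g_e$. For a bucket $B$ and $p\in B$, let
$$Y_B=\Big\|\sum_{e\in B}h(e)\mathbf g_e\Big\|,\qquad W(p)=\sum_{e\in B}Z(e,p)\mathbf g_e,\qquad Q_B=\sum_{p\in B}\|W(p)\|^2.$$
The block contributes at most $\sum_BY_B$.

Sort $B$ by value. A pivot $p_0$ adjacent to the threshold of $h$ has $\|W(p_0)\|\ge Y_B-1$. Moving the pivot one step changes $W$ by at most 2. If $Y_B\ge4$, the $\lceil Y_B/4\rceil$ pivots nearest $p_0$ therefore have $\|W\|\ge Y_B/4$. In all cases,
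$$Y_B\le4+4Q_B^{1/3}\le4+4\varepsilon\Delta+\frac{4Q_B}{(\varepsilon\Delta)^2}.$$
With $Q=\sum_BQ_B$, inequality (2) gives
$$\sum_BY_B\le32\varepsilon m+\frac{4Q}{(\varepsilon\Delta)^2}.\tag{3}$$
The values of $m$ sum to at most $8T$ over all blocks. It thus suffices to find a convex $R(G)\ge Q$, independent of $h$, with $\mathbb ER=O(\varepsilon^3m\Delta^2)$.

**Splitting the triples.** Write $W(p)=W_{\rm light}(p)+W_{\rm heavy}(p)$ according to the type of $(e,p)$. Then
$$Q\le2\Delta\sum_p\|W_{\rm light}(p)\|+2m\Delta+2\sum_{\substack{\text{triples }(e,f,p)\\(e,p),\,(f,p)\text{ heavy}}}G_{ef}Z(e,p)Z(f,p).\tag{4}$$
On the triples where $(e,f)$ is light, use the identity
$$Z(e,p)Z(f,p)=1+Z(f,e)Z(e,p)+Z(e,f)Z(f,p).$$
It holds because both sides equal $-1$ when $p$ lies between $e$ and $f$, and $1$ otherwise.

The constant term gives $C_0(G)=\sum G_{ef}$, summed over these triples. This is linear, independent of $h$, and has expectation zero. The other two terms have equal sums. Each sum is at most
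$$\sum_{(e,p)\text{ heavy}}\Big\|\sum_{f:\ (f,e)\text{ light},\ (f,p)\text{ heavy}}Z(f,e)\mathbf g_f\Big\|.\tag{5}$$

Let $X$ be the sum of (5) and $\Delta\sum_p\|W_{\rm light}(p)\|$. After renaming variables,
$$X=\sum_{(p,S)\in\mathcal F}\Big\|\sum_{e\in S}Z(e,p)\mathbf g_e\Big\|.$$
Here $\mathcal F$ is a multiset of size at most $m\Delta$ that does not depend on $h$, and each $e\in S$ forms a light pair with $p$. Let $X'$ be the part of the last sum in (4) in which all three pairs are heavy. Then
$$Q\le2m\Delta+4X+2C_0(G)+2X'.\tag{6}$$

**Bounding $X$.** A light pair occurs at most $2\Delta$ times in $X$. So replacing $Z$ by the function $F$ of Lemma 4.4 costs $O(\varepsilon^3m\Delta^2)$.

For a simple kernel, Cauchy–Schwarz bounds the square of the corresponding sum by
$$m\Delta\sum_{(p,S)\in\mathcal F}\sum_l\Big\|\sum_{e\in S}v_l(j_e)w_l(k_e)\mathbf g_e\Big\|^2=m\Delta\sum_{e,f}n_{ef}G_{ef}\big\langle u_{j_e,k_f},u_{j_f,k_e}\big\rangle.$$
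Here $n_{ef}\le2\Delta^2$ counts the members of $\mathcal F$ whose set contains both $e$ and $f$. The vectors $u_{j,k}=(v_l(j)\overline{w_l(k)})_l$ have norm at most one.

The terms with $e=f$ in the last sum total at most $m\Delta^2$. Let $C_2(G)$ accumulate $n_{ef}G_{ef}$, for $e\ne f$, at row $(j_e,k_f)$ and column $(j_f,k_e)$. Taking real parts, the other terms total at most $\|C_2(G)\|_{\rm sdp}$. By the AM–GM inequality,
$$X\le O(\varepsilon^3m\Delta^2)+\frac{\tau^2}{\varepsilon^3}\Big(m\Delta+\frac{\|C_2(G)\|_{\rm sdp}}\Delta\Big).\tag{7}$$

Within a bucket, a second or third index determines the example. So a bucket uses each row and column of $C_2$ at most once. When $G=gg^\top$, different buckets give independent mean-zero summands. Lemma 2.2 applies with $S=s^2$ and $w\le4m\Delta^5$. Using $m\Delta\ge s^2D^2/n_1$, we get
$$\frac{\tau^2}{\varepsilon^3m\Delta^2}\,\mathbb E\Big[m\Delta+\frac{\|C_2\|_{\rm sdp}}\Delta\Big]\lesssim\kappa^2\Big(\frac n{D^2}+\frac{\sqrt n}D\Big)\lesssim n^{-\gamma}.\tag{8}$$

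**Bounding $X'$.** If all three pairs of a triple are heavy, the relation $\to$ contains a tournament on it. We can therefore name its members so that $e_1\to e_2\to e_3$. Partition the ordered triples $(e,f,p)$ into six classes according to the permutation used. Assign to each triple
$$\text{the row }(j_{e_1},k_{e_2},j_{e_3})\qquad\text{and the column }(k_{e_1},j_{e_2},k_{e_3}).$$
The row contains the popular value $(j_{e_1},k_{e_2})$, and the column contains the popular value $(j_{e_2},k_{e_3})$. So there are at most $s^3/\kappa$ rows and at most $s^3/\kappa$ columns.

Each example puts one index in the row and one in the column. Within a class, both $Z(e,p)$ and $Z(f,p)$ therefore compare a function of the row with a function of the column. Their product has atomic norm $O(\log^2n)$.

Let $C_{3,\pi}(G)$ accumulate $G_{ef}$ over class $\pi$ at the assigned positions. Then
$$X'\le O(\log^2n)\sum_\pi\|C_{3,\pi}(G)\|_{\rm sdp}.\tag{9}$$
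Lemma 2.2 applies as before, with $w\le m\Delta^2$, and gives
$$\frac{\mathbb E\|C_{3,\pi}\|_{\rm sdp}}{m\Delta^2}\lesssim\sqrt{\frac{s^3}{\kappa m\Delta^2}}\lesssim\sqrt{\frac{n^2}{\kappa D^3}}\le\sqrt{\frac{n^{1/2-3\gamma}}{\kappa^7}}.\tag{10}$$
The right side is at most $n^{-\gamma}$ when $\kappa\ge n^{1/14}$. When there are no heavy pairs, these matrices vanish.

Define $R(G)$ by substituting (7) and (9) into (6). It is an affine function plus nonnegative multiples of semidefinite norms of linear functions of $G$. By (8), (10) and the choice of $\zeta$, we have $\mathbb ER=O(\varepsilon^3m\Delta^2)$. Substituting $R$ for $Q$ in (3) completes the proof. ∎

### 4.4 Completing the Proofs of Theorems 4.1 and 4.2

We use the certificate as a penalty in a transductive learner.

> **Algorithm 1: Predicting the label of a test example**
>
> 1. Insert the test example at a uniformly random position $e_0$ among $T-1$ training examples.
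> 2. Construct $\Psi$ from the $T$ unlabeled examples. Let $\mathrm{pen}(f)=\max_{(g,G)\in\mathcal K}\{\langle g,f\rangle-\Psi(g,G)\}$.
> 3. Set $\sigma_{e_0}=-1$, and draw the other $\sigma_e\in\{\pm1\}$ uniformly.
> 4. Find $\hat f\in[-1,1]^T$ that maximizes $\sum_{e:\sigma_e=1}y_ef_e-\mathrm{pen}(f)$ up to additive error 1, where $y_e$ is the label of $e$.
> 5. Predict $+1$ with probability $(1+\hat f_{e_0})/2$.

The penalty is convex, and its values and subgradients can be approximated by semidefinite programming. So the algorithm runs in polynomial time.

**Expected error.** Consider $T$ independent labeled examples and a fully uniform $\sigma$, and put $g_e=\sigma_ey_e$. Given the sample, $g$ is uniform. Let $h$ be an optimal sum threshold. Lemma 4.5(a) gives $\mathrm{pen}(h)\le0$. Hence
$$\begin{aligned}\sum_{\sigma_e=-1}y_e\hat f_e&=\sum_{\sigma_e=1}y_e\hat f_e-\langle g,\hat f\rangle\\&\ge\sum_{\sigma_e=1}y_e\hat f_e-\mathrm{pen}(\hat f)-\Psi(g,gg^\top)\\&\ge\sum_{\sigma_e=1}y_eh(e)-1-\Psi(g,gg^\top).\end{aligned}\tag{11}$$
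The expectation of the left side is $T/2$ times the correlation of Algorithm 1's prediction with the test label. The expectation of the last sum is $(T/2)(1-2\,\mathsf{OPT})$. So the expected error is $\mathsf{OPT}+O(\varepsilon)$ whenever Lemma 4.5(b) applies.

These two sums always differ by at most $T$. The conclusion therefore still holds if the hypothesis of Lemma 4.5(b) fails with probability at most $\varepsilon$.

**Arbitrary distributions.** Take $\kappa=n^{1/14}$. Then Lemma 4.5(b) always applies, and
$$T\lesssim n^{1/7+1/2+2\gamma}N=n^{r/2+1/7+2\gamma}.$$

**Smooth distributions.** We may assume $\kappa_0\le n^{1/14}$, since otherwise Theorem 4.1 gives the claim. Take $\kappa=\kappa_0n^{3\gamma}$, so that $T\lesssim\kappa_0^2n^{3/2+8\gamma}$.

A popular value in any block is witnessed by at least $z=\lceil\kappa^5n^{1+2\gamma}/n_1\rceil$ ordered pairs, because $\kappa D\Delta/s\ge\kappa D^2/n_1$. These pairs lie in different buckets, so they are disjoint. In terms of the original indices, they all satisfy $i_e=i_p$, $j_e=j$ and $k_p=k$ for a single $(j,k)$.

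By smoothness and a union bound, such pairs exist with probability at most
$$n^2\,\frac{(\kappa_0T^2/n^3)^z}{z!}\le n^22^{-z}\le\varepsilon.$$
Here we used $\kappa_0T^2/n^3\lesssim\kappa^5n^\gamma\lesssim zn^{-\gamma}$. So there are no heavy pairs, except with probability $\varepsilon$.

**Confidence and general accuracy.** Fixing the training examples and the random choices of Algorithm 1 gives a deterministic hypothesis. By Markov's inequality, its error is $\mathsf{OPT}+O(\varepsilon)$ with probability $\Omega(\varepsilon)$. Build $O(\varepsilon^{-1}\log(2/\delta))$ independent hypotheses and select one on a validation sample.

This handles every target accuracy above a constant multiple of $n^{-\zeta}$, once $n$ is large. For smaller target accuracy $\varepsilon$, or for bounded $n$, learn the best label of each point of the domain separately. That takes $O((n^r+\log(1/\delta))/\varepsilon^2)$ examples, and in this regime $n^r=O(\varepsilon^{-r/\zeta})$. Rescaling $\gamma$ proves both theorems. ∎

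## 5 Discussion and Open Problems

We have not proved the full conjecture of [DLS13]. Two gaps remain.

1. For general distributions, the exponent is $23/14$ rather than $3/2$. The loss comes from pairs that are moderately popular. They may support too many scales for (8), while saving too few rows in (10).
2. The dependence on $1/\varepsilon$ is a polynomial of large degree rather than a quadratic.

The first gap suggests a concrete target. Inequality (7) pays $\kappa^2$ for $\kappa$ scales, although a given pair has only one scale. A cost of $\kappa$ would give the exponent $13/8$ by the same balancing.

**Open Question.** *Can comparisons on light pairs be certified with $D=\kappa\,n^{1/2+o(1)}$, or with no polynomial dependence on $\kappa$ at all?*

## A Proof of Lemma 2.2

We use the matrix Khintchine inequality [Tro15, Theorem 4.1.1]. For fixed $S\times S$ matrices $A_B$ and independent uniform signs $\sigma_B$,
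$$\mathbb E\Big\|\sum_B\sigma_BA_B\Big\|\le\sqrt{2v\log(2S)},\qquad v=\max\Big\{\Big\|\sum_BA_BA_B^\top\Big\|,\ \Big\|\sum_BA_B^\top A_B\Big\|\Big\}.$$

Assume $w>0$. Let $\Gamma$ be the diagonal matrix with entries $w/S+\sum_{B,y}(M_B)_{xy}^2$, indexed by rows $x$. Define $\Gamma'$ in the same way for columns. Both matrices are deterministic and have trace $2w$. With $A_B=\Gamma^{-1/2}M_B\Gamma'^{-1/2}$, it follows that
$$\|M\|_{\rm sdp}\le2w\Big\|\sum_BA_B\Big\|.$$
The matrices $A_BA_B^\top$ and $A_B^\top A_B$ are diagonal, and the definitions of $\Gamma,\Gamma'$ give $v\le S/w$. Symmetrization costs a factor 2, so
$$\mathbb E\Big\|\sum_BA_B\Big\|\le2\sqrt{2(S/w)\log(2S)}.\qquad∎$$

## B Proof of Lemma 4.3

### B.1 Extracting Blocks

Suppose at least $D_0N_1$ edges remain, so that the average degree is at least $D_0$. We show how to extract one block. Repeating the extraction leaves fewer than $D_0N_1\le\varepsilon T$ edges.

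Given a graph of average degree $\bar d\ge1$, put $D=\lceil\bar d\rceil$. Split each vertex $v$ into $\lceil\deg(v)/D\rceil$ copies of degree at most $D$. This at most doubles the number of vertices. If the result has $s$ vertices, it has at least $sD/8$ edges. Let $P=A/D$. If $\mathrm{tr}(P^{2t})\le n^\gamma$, we have a block.

Otherwise, some vertex $v$ has $\|P^t\mathbf 1_v\|_2^2>n^\gamma/s$. The vectors $z_a=P^a\mathbf 1_v$ are nonnegative, have $\ell_1$ norm at most one, and have nonincreasing $\ell_2$ norms. So for some $a<t$,
$$\|z_{a+1}\|_2^2\ge s^{-1/t}\|z_a\|_2^2.$$
Put $z=z_a+z_{a+1}$ and $\mu=s^{-1/t}/2$. Then
$$z^\top Pz\ge2\|z_{a+1}\|_2^2\ge\mu\|z\|_2^2,\qquad\|z\|_1\le2,\qquad\|z\|_2^2\ge n^\gamma/s.$$

Let $S_\theta=\{u:z(u)^2>\theta\}$. Then $\int_0^\infty|S_\theta|\,d\theta=\|z\|_2^2$. By Cauchy–Schwarz,
$$\int_0^\infty\mathbf 1_{S_\theta}^\top P\mathbf 1_{S_\theta}\,d\theta=\sum_{u,u'}P_{uu'}\min\{z(u),z(u')\}^2\ge\frac{(z^\top Pz)^2}{2\|z\|_2^2}\ge\frac{\mu^2}2\|z\|_2^2.$$
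Set $\sqrt{\theta_0}=\mu^2\|z\|_2^2/8$. The range $\theta\le\theta_0$ contributes at most $\sqrt{\theta_0}\|z\|_1\le\mu^2\|z\|_2^2/4$. So for some $\theta>\theta_0$, the set $S_\theta$ is nonempty and induces average degree at least $\mu^2D/4=Ds^{-2/t}/16$. Its size is at most
$$2/\sqrt{\theta_0}\le64s^{1+2/t}n^{-\gamma}.$$
We find such a set by trying all thresholds, and repeat the procedure on the induced graph.

Initially $s\le4N_1\le n^r$. By the choice of $t$, we have $128s^{2/t}\le n^{\gamma^2/(2r)}$. Each round therefore shrinks $s$ by a factor of at least $n^{\gamma/2}$, and shrinks $D$ by a factor of at most $n^{\gamma^2/(2r)}$. There are at most $2r/\gamma$ rounds. The final block has $D\ge D_0n^{-\gamma}$, which proves (a).

### B.2 Common List Entries

For a label $l$, consider the subgraph induced by the $s_l$ vertices that list it. We have $\sum_ls_l\le Ms$. Put $l$ in $\mathcal G$ if this subgraph has average degree at least $\eta D/M$. The subgraphs of all other labels together contain at most $\eta sD/2$ edges.

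For $l\in\mathcal G$, the subgraph has an eigenvalue of at least $\eta D/M$. It therefore has at least $(\eta D/M)^{2t}$ closed walks of length $2t$. A closed walk is counted only for labels in the list of its starting vertex, and hence at most $M$ times. So
$$|\mathcal G|\,(\eta D/M)^{2t}\le M\,\mathrm{tr}(A^{2t})\le Mn^\gamma D^{2t},$$
which proves (b). ∎
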